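# A square root law for the delay of convergence of the pipelined Conjugate Gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipelined Conjugate Gradient (CG) method has been observed to need more iterations than classical CG in finite precision arithmetic. This paper determines how large the delay can be. The results concern unpreconditioned methods and are asymptotic as the unit roundoff $\epsilon\to0$, with dimension and condition number $\epsilon^{-o(1)}$. Let $N$ be the number of iterations that classical CG needs on a given symmetric positive definite matrix to reduce the recursive residual by a factor $\epsilon^c$, $0<c<1$, in the worst case over initial residuals and over the rounding errors allowed by the standard model. We prove that pipelined CG needs at most $(N\log^2(1/\epsilon))^{1/\sqrt{1-c}+o(1)}$ iterations on the same matrix. The exponent is sharp, and it is attained in round-to-nearest arithmetic. The bound follows from a general law: keeping a fraction $t$ of the digits raises the worst-case iteration count at most to the power $1/\sqrt t+o(1)$, up to logarithmic factors. For classical CG, halving the precision and allowing residual replacements of relative size $\sqrt\epsilon$ both have the sharp exponent $\sqrt2$. No orthogonality of the computed residuals is assumed.

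**Key words.** Conjugate gradients, Pipelining, Rounding errors, Delay of convergence, Residual replacement, Potential theory

## 1. Introduction

The Conjugate Gradient method [10] is the standard iterative solver for large symmetric positive definite systems. On parallel machines its speed is often limited by the global reductions that its dot products require. The pipelined CG method of Ghysels and Vanroose [7] overlaps these reductions with the matrix-vector product, at the price of additional recurrences.

Cools, Yetkin, Agullo, Giraud and Vanroose [4] showed how these recurrences propagate local rounding errors and reduce the attainable accuracy; see also [1]. They improved the accuracy by residual replacement, using the threshold $\sqrt\epsilon$ of Van der Vorst and Ye [17]. They also observed that pipelining and replacement can delay convergence, and left the analysis of both delays open. The question matters because faster iterations are of no use if many more of them are needed.

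The main tool for such questions is the theory of Paige [12] and Greenbaum [8], which bounds a perturbed CG computation by polynomials that are small on tiny intervals around the eigenvalues. Chen [2] recently obtained intervals whose width is linear in the local errors. Greenbaum, Liu and Chen [9] gave numerical evidence that pipelined CG behaves as if its intervals were much wider than those of classical CG. Musco, Musco and Sidford [11] constructed spectra on which the interval bound is far weaker than the exact arithmetic bound. Sinha [15] studied the precision that suffices for a given backward error within $n$ steps. We are not aware of an earlier proof that pipelined CG can be polynomially slower than classical CG, or of a sharp comparison between two precisions that holds matrix by matrix.

This paper gives both, in the regime where $\epsilon\to0$ and the dimension and condition number are $\epsilon^{-o(1)}$. Once its residual has dropped by a factor $\epsilon^c$, pipelined CG in effect works with a fraction $t=1-c$ of the digits. We show that, for every spectrum, this loss raises the worst-case iteration count $N$ of classical CG to at most $N^{1/\sqrt t+o(1)}$, up to logarithmic factors. We then construct floating point systems on which pipelined CG, with ordinary rounding, does take that long. The exponent is $\sqrt2$ at the tolerance $\sqrt\epsilon$ and grows without bound as $c\to1$.

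Section 2 states the results and bounds the iteration counts from above. Section 3 proves lower bounds, first for classical CG and then for pipelined CG. Section 4 proves the square root law, and Section 5 shows that it is sharp. Section 6 concludes.

## 2. Analysis of local rounding errors in variants of the CG algorithm

Let $A$ be symmetric of order $n$ with spectrum $\Lambda\subset[1/\kappa,1]$. Norms are Euclidean. Both algorithms start from a residual $r_0\ne0$, with $\beta_0=0$ and with all terms of index $-1$ absent. The update $x_{j+1}=x_j+\alpha_jp_j$ does not influence the other quantities and is omitted.

**Algorithm 1 (classical CG).** For $j=0,1,\dots$
$$\beta_j=\frac{(r_j,r_j)}{(r_{j-1},r_{j-1})},\quad p_j=r_j+\beta_jp_{j-1},\quad s_j=Ap_j,\quad \alpha_j=\frac{(r_j,r_j)}{(s_j,p_j)},\quad r_{j+1}=r_j-\alpha_js_j .$$

**Algorithm 2 (pipelined CG).** Set $w_0=Ar_0$. For $j=0,1,\dots$ compute $\beta_j,p_j$ as above, and
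$$\alpha_j=\Big(\frac{(w_j,r_j)}{(r_j,r_j)}-\frac{\beta_j}{\alpha_{j-1}}\Big)^{-1},\qquad s_j=w_j+\beta_js_{j-1},\qquad z_j=Aw_j+\beta_jz_{j-1},$$
$$r_{j+1}=r_j-\alpha_js_j,\qquad w_{j+1}=w_j-\alpha_jz_j .$$

From now on these symbols denote computed quantities. A run is *admissible* for the unit roundoff $\epsilon$ if scalar operations have relative error at most $\epsilon$ and the errors in $u+\alpha v$, $(u,v)$ and $Av$ are at most
$$3\epsilon(\|u\|+|\alpha|\|v\|),\qquad 2n\epsilon\|u\|\|v\|,\qquad 2n^{3/2}\epsilon\|v\|,$$
respectively. By *round-to-nearest arithmetic* we mean binary arithmetic with $m$ significant digits and $\epsilon=2^{-m}$, without overflow, underflow or fused multiply-add. Its runs are admissible.

Put $L=\log(1/\epsilon)$. Throughout the paper
$$\epsilon\to0,\qquad \log(n\kappa)=o(L),\qquad \delta=\epsilon^c\ \text{ with fixed }0<c<1. \tag{2.1}$$
The *iteration count* of a run is the first $j$ with $\|r_j\|\le\delta\|r_0\|$. Let $N_{\rm CG}(A)$ be its supremum over all $r_0$ and all admissible runs of Algorithm 1. Define $N_X(A)$ in the same way for each of the following variants $X$, to which we attach a fixed number $t\in(0,1]$.

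- **(i)** Algorithm 1 with unit roundoff $\epsilon^t$.
- **(ii)** Algorithm 1 with residual replacement: in any number of iterations, $r_{j+1}$ may be changed, before it is used, by a vector of norm at most $\epsilon^t\|r_j\|$.
- **(iii)** Algorithm 2. Here $t=1-c$.
- **(iv)** Algorithm 2, with $w_j$ recomputed as $Ar_j$ before use whenever the residual norm has halved since $w$ was last computed explicitly. Here $t=1$.

Variant (iv) needs only $O(L)$ recomputations. Recomputing auxiliary vectors is an idea from [7] and [3].

**Theorem 2.1.** *Under (2.1), for every $A$ and each of the variants (i)–(iv),*
$$N_X(A)\le\big(L^2N_{\rm CG}(A)\big)^{1/\sqrt t+o(1)} .$$

**Theorem 2.2.** *Let $\epsilon=2^{-m}$, with $n=o(m)$ and $n/(\sqrt m\log m)\to\infty$. Let $\mu=2^{2-n}$ and*
$$A=A_0\oplus\operatorname{diag}(2\mu,4\mu,\dots,1),\qquad A_0=\mu\begin{bmatrix}1-2^{-11}&2^{-11}\\2^{-11}&1-2^{-11}\end{bmatrix}. \tag{2.2}$$
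*Then, for the variants (i)–(iii),*
$$\log N_{\rm CG}(A)=(1+o(1))\frac n{\sqrt m},\qquad \log N_X(A)=(1+o(1))\frac n{\sqrt{tm}} .$$
*For pipelined CG the second value is attained in round-to-nearest arithmetic, with zero initial guess and a suitable floating point right-hand side.*

We write $\tau=\epsilon^t$ and $K=n\kappa L^2$. Constants $C$ depend only on fixed parameters such as $c$ and $t$. The notations $x\lesssim y$ and $x=\tilde O(y)$ mean $\|x\|\le K^Cy$. By (2.1), $K^C\epsilon^a\to0$ for every fixed $a>0$.

### 2.1. The perturbed Lanczos relation

From the computed quantities define, exactly,
$$\gamma_j=\|r_j\|^2,\qquad \sigma_j=\frac1{\alpha_j\gamma_j},\qquad y_j=\sigma_j(r_j-r_{j+1}),\qquad o_j=\sigma_j(r_j,r_{j+1}).$$
Put $v_j=(-1)^jr_j/\|r_j\|$, $a_j=\sigma_j\|r_j\|\|r_{j+1}\|$ and $d_j=\gamma_j(\sigma_j+\sigma_{j-1})$. Substitution gives
$$a_jv_{j+1}+d_jv_j+a_{j-1}v_{j-1}=Av_j+f_j,\qquad a_j(v_j,v_{j+1})=-o_j, \tag{2.3}$$
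where $f_j=(-1)^j\big(\gamma_j(y_j-y_{j-1})-Ar_j\big)/\|r_j\|$.

Let $T$ be the symmetric tridiagonal matrix with diagonal $d_0,\dots,d_{k-1},0$ and off-diagonal $a_0,\dots,a_{k-1}$. Let $T_k$ be its leading $k\times k$ block.

The next lemma is not new. It is Greenbaum's theorem [8] with the linear width obtained by Chen [2]. We include a proof, based on Paige's construction [13], under the hypotheses that we need.

**Lemma 2.3.** *Let unit vectors $v_0,\dots,v_k$ satisfy (2.3) with $\|f_j\|,|o_j|\le\rho$ for $j<k$. Put $\eta=Ck^3\rho$. Then $|a_j|\le1+\eta$, the eigenvalues of $T_k$ lie in $[\min\Lambda-\eta,1+\eta]$, and every polynomial $q$ of degree at most $k$ satisfies*
$$\|q(T)e_0\|\le\max\{|q(x)|:x\in\mathbb R,\ \operatorname{dist}(x,\Lambda)\le\eta\}.$$

*Proof.* Let $V=[v_0,\dots,v_k]$ and write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Put $S=I-(I+U)^{-1}$ and $W=V(I-S)$. Then $S^TS+W^TW=I$ and $S^{k+1}=0$. Hence the matrix $Q$ obtained by stacking $W,WS,\dots,WS^k$ has orthonormal columns.

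The subspace $\mathcal X=\operatorname{span}(e_0,\dots,e_{k-1})$ is invariant under $S$. The matrix $TU-UT$ is upper triangular. In a column $j<k$ its diagonal entry is $o_j-o_{j-1}$, and its entry in row $i<j$ is $(f_i,v_j)-(v_i,f_j)$. Therefore
$$TS-ST=(I-S)(TU-UT)(I-S)$$
has norm $O(k\rho)$ on $\mathcal X$. Also $VT-AV$ has norm at most $\sqrt k\rho$ on $\mathcal X$. With $\mathbf A=I_{k+1}\otimes A$, it follows that $Z=(QT-\mathbf AQ)|_{\mathcal X}$ has norm $O(k^3\rho)$.

Let $Q_0=Q|_{\mathcal X}$. Since $Q_0^TZ$ is symmetric, so is
$$H=\mathbf A+ZQ_0^T+Q_0Z^T-Q_0Q_0^TZQ_0^T .$$
We have $\|H-\mathbf A\|\le\eta$, and $HQ=QT$ on $\mathcal X$. Thus $\|Te_j\|\le\|H\|$ for $j<k$, $T_k=Q_0^THQ_0$, and $Qq(T)e_0=q(H)Qe_0$. ∎

### 2.2. Propagation of local rounding errors in classical and pipelined CG

For Algorithm 2 we use the gaps $h_j=Ar_j-w_j$ and $h'_j=As_j-z_j$, whose recurrences were derived in [4].

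**Lemma 2.4.** *In each variant, every iteration $j<K$ that precedes the iteration count is well defined, and*
$$f_j,\,o_j=\tilde O(\tau),\qquad \tfrac12\le\alpha_j\le2\kappa,\qquad \|r_{j+1}\|\lesssim\|r_l\|\quad(l\le j). \tag{2.4}$$
*In variant (iii), moreover, $h_0=\tilde O(\epsilon\|r_0\|)$ and*
$$\gamma_j(y_j-y_{j-1})=Ar_j-h_j+\tilde O(\epsilon\|r_j\|),\qquad h_{j+1}-h_j=\tilde O(\epsilon\|r_j\|),\qquad o_j=\tilde O(\epsilon). \tag{2.5}$$

*Proof.* Assume $\|f_j\|,|o_j|\le K^{C_0}\tau$ for $j<k$. All exponents obtained below are independent of $C_0$ and $k$, so the induction closes if $C_0$ is large enough.

By Lemma 2.3 the spectrum of $T_k$ lies in $[1/(2\kappa),2]$. The pivots of $T_k$ are $1/\alpha_j$, and its triangular factorization gives
$$(T_k^{-1})_{ll}=\sum_{l\le j<k}\alpha_j\gamma_j/\gamma_l .$$
Hence $\frac12\le\alpha_j\le2\kappa$ and $\gamma_j\le4\kappa\gamma_l$ for $l\le j<k$. From $a_{k-1}\le2$ we get $\|r_k\|\le4\kappa\|r_{k-1}\|$. The residual update now gives $\|s_j\|\lesssim\|r_j\|$ for $j<k$. We also have $\beta_j\|r_{j-1}\|\lesssim\|r_j\|$ for $j\le k$. Finally, (2.3) implies
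$$o_j+o_{j-1}=d_j-(v_j,Av_j+f_j). \tag{2.6}$$

*Classical CG.* We have $\|p_j\|\le2\kappa\|s_j\|\lesssim\|r_j\|$ for $j<k$. Hence $\|p_k\|\lesssim\|r_k\|$ and $1/\alpha_k=\tilde O(1)$. For $j\le k$ it follows that
$$\gamma_jy_j=Ap_j+\tilde O(\tau\|r_j\|),\qquad p_j=r_j+\frac{\gamma_j}{\gamma_{j-1}}p_{j-1}+\tilde O(\tau\|r_j\|),\qquad \sigma_j\gamma_j=\frac{(p_j,Ap_j)}{\gamma_j}+\tilde O(\tau).$$
The first two relations give $f_j=\tilde O(\tau)$. Expanding the third gives
$$\sigma_j\gamma_j=(v_j,Av_j)+2(r_j,y_{j-1})+\sigma_{j-1}\gamma_j+\tilde O(\tau).$$
Since $(r_j,y_{j-1})=o_{j-1}-\sigma_{j-1}\gamma_j$, this says $d_j=(v_j,Av_j)+2o_{j-1}+\tilde O(\tau)$. By (2.6), $o_j-o_{j-1}=\tilde O(\tau)$, and we sum over $j$.

*Pipelined CG.* As long as the preceding gaps satisfy $\|h_l\|,\|h_l'\|\le\|r_l\|$, the recurrences give
$$h_j=h_{j-1}-\alpha_{j-1}h'_{j-1}+\tilde O(\epsilon\|r_{j-1}\|),\qquad h'_j=\frac{\gamma_j}{\gamma_{j-1}}h'_{j-1}+\tilde O(\epsilon\|r_j\|).$$
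Thus
$$\|h'_j\|\lesssim\epsilon\gamma_j\sum_{l\le j}\|r_l\|^{-1}\lesssim\epsilon\|r_j\|,\qquad \|h_j\|\lesssim\epsilon\|r_{l}\|\lesssim\tau\|r_j\|,$$
where in the second estimate $l$ is the last index at which $w$ was computed explicitly. The condition on the gaps therefore persists up to $j=k$. In particular $1/\alpha_k=\tilde O(1)$.

For $j\le k$ we now have $\gamma_jy_j=s_j+\tilde O(\epsilon\|r_j\|)$, and so
$$\gamma_j(y_j-y_{j-1})=w_j+\tilde O(\epsilon\|r_j\|).$$
This bounds $f_j$. The formula for $\alpha_j$ gives $d_j=(w_j,r_j)/\gamma_j+\tilde O(\epsilon)$. By (2.6), $o_j+o_{j-1}=\tilde O(\epsilon)$, and we sum with alternating signs.

In both cases, if the denominator of $\alpha_k$ vanishes, the same estimates hold with the reading $1/\alpha_k=0$ and $r_{k+1}/\alpha_k=-s_k$. If $a_k=0$, any unit vector serves as $v_{k+1}$. Lemma 2.3 then shows that the pivot $1/\alpha_k$ of $T_{k+1}$ is positive, so there is no breakdown. ∎

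### 2.3. An upper bound on the number of iterations

For small $\eta>0$ let
$$\Lambda(\eta)=\bigcup_{\lambda\in\Lambda}[\lambda e^{-\eta},\lambda e^{\eta}].$$
Let $G$ be the Green function of the complement of $\Lambda(\eta)$ with pole at infinity, and put $g(\Lambda,\eta)=G(0)$. We use the following standard facts [14]. With $g=g(\Lambda,\eta)$ and the equilibrium measure $\nu$,
$$G(z)=g+\int\log|1-z/y|\,d\nu(y).$$
The number $g$ decreases when the set grows. Comparison with single intervals gives
$$1/(C\sqrt\kappa)\le g\le C\log(1/\eta). \tag{2.7}$$
By the Bernstein–Walsh inequality, $\max_{\Lambda(\eta)}|q|\ge e^{-kg}$ whenever $\deg q\le k$ and $q(0)=1$.

**Lemma 2.5.** *For each $k\ge1$ there is a polynomial $q$ of degree $k$, with zeros in $\Lambda(\eta)$ and $q(0)=1$, such that $|q|\le(k\kappa/\eta)^Ce^{-kg}$ on $\Lambda(\eta)$.*

*Proof.* Take the zeros $x_i$ at quantiles of $\nu$, so that the distribution functions of $k\nu$ and of the counting measure of the zeros differ by at most one. Then $|\sum\varphi(x_i)-k\int\varphi\,d\nu|$ is at most the variation of $\varphi$ on $[1/(2\kappa),2]$.

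For $x\in\Lambda(\eta)$ apply this to $\varphi(y)=\log|1-z/y|$ with $z=x+i\eta/(\kappa k^2)$. The variation is $O(\log(k\kappa/\eta))$. Comparison with a single interval containing $x$ gives $G(z)=O(1/k)$. Since $|q(x)|\le|q(z)|$, the claim follows. ∎

**Proposition 2.6.** *There is a constant $C_1$ such that $N_X(A)\le k$ whenever $k<K$ and some polynomial $q$ of degree at most $k$ has $q(0)=1$ and $|q|\le\epsilon$ on $\Lambda(K^{C_1}\tau)$. In particular*
$$N_X(A)\le CL/g(\Lambda,K^{C_1}\tau)<K .$$

*Proof.* Suppose $\|r_j\|>\delta\|r_0\|$ for all $j\le k$. The vector $u$ with entries $(-1)^j\|r_0\|/\|r_j\|$ satisfies $u^TTe_j=0$ for $j<k$. By Lemmas 2.3 and 2.4,
$$1=u^Tq(T)e_0\le\sqrt{k+1}\,\epsilon/\delta,$$
which is false for small $\epsilon$. The last claim follows from Lemma 2.5 and (2.7). ∎

## 3. Lower bounds on the delay of convergence

We show that, in suitable runs, the polynomial defined by the computed coefficients is small on a whole interval around each eigenvalue. The Bernstein–Walsh inequality then forces its degree to be large.

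### 3.1. The scalar recurrence

Given positive numbers $\gamma_j,\sigma_j$, define linear maps of determinant one by
$$M_j(\zeta)(R,S)=(R-\zeta S^+/\sigma_j,\ S^+),\qquad S^+=S+R/\gamma_j .$$

**Lemma 3.1.** *Let $1\le k\le K$. Suppose that $1/\gamma_0$, $1/(\sigma_0\gamma_0)$, and $1/\gamma_j$, $1/\sigma_j$ for $1\le j<k$ are $\tilde O(1)$. Let $0\le\epsilon_*\lesssim\epsilon^a\tau$ for a fixed $a>0$. Suppose that for every $\lambda\in\Lambda'\subset\Lambda$ there are vectors $\Xi_j,\Pi_j=\tilde O(1)$ in $\mathbb R^2$, $1\le j\le k$, such that*

1. *$\Xi_1=M_0(\lambda)(1,0)+\tilde O(\epsilon_*)$ and $\Xi_{j+1}=M_j(\lambda)\Xi_j+\tilde O(\epsilon_*)$;*
2. *$\Pi_{j+1}=M_j(\lambda)\Pi_j+\tilde O(\tau)$;*
3. *$W_j=\det[\Xi_j,\Pi_j]$ satisfies $\tau\lesssim|W_j|\lesssim\tau$ for $j\ge2$;*
4. *the first component of $\Xi_k$ has modulus at most $1/4$.*

*Then $k\ge\log2/g(\Lambda',K^{-C}\tau)$.*

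*Proof.* For $j\ge2$ the matrix $F_j=[\Xi_j,\Pi_j]$ has inverse $\tilde O(1/\tau)$. The matrix $F_{j+1}^{-1}M_j(\lambda)F_j$ is $\tilde O(1)$, has first column $(1,0)+\tilde O(\epsilon^a)$, and has determinant $W_j/W_{j+1}$. Hence
$$F_{j+1}^{-1}M_j(\lambda)F_j=\begin{bmatrix}1&\tilde O(1)\\0&W_j/W_{j+1}\end{bmatrix}+\tilde O(\epsilon^a).$$
All consecutive products of these triangular matrices are $\tilde O(1)$, because the diagonal telescopes. The perturbations increase this bound by at most a factor $(1+K^C\epsilon^a)^k\le2$. Therefore
$$M_j(\lambda)\cdots M_l(\lambda)=\tilde O(1/\tau)\qquad(1\le l\le j<k).$$

Let $E_j=M_{j-1}(\zeta)\cdots M_0(\zeta)(1,0)-\Xi_j$. Then $E_1=\tilde O(|\zeta-\lambda|+\epsilon_*)$ and
$$E_{j+1}=M_j(\lambda)E_j+\big(M_j(\zeta)-M_j(\lambda)\big)(\Xi_j+E_j)+\tilde O(\epsilon_*).$$
Thus $E=\max_j\|E_j\|$ satisfies $E\lesssim\big(|\zeta-\lambda|(1+E)+\epsilon_*\big)/\tau$. So $E\le1/4$ for $|\zeta-\lambda|\le2K^{-C}\tau$, with $C$ large enough.

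The first component of $M_{k-1}(\zeta)\cdots M_0(\zeta)(1,0)$ is a polynomial of degree at most $k$ that equals $1$ at $\zeta=0$. We have shown that its modulus is at most $1/2$ on $\Lambda'(K^{-C}\tau)$. Now apply the Bernstein–Walsh inequality. ∎

Below, $\Xi_j$ is an eigencomponent of the computed vectors. The second solution $\Pi_j$ measures loss of orthogonality, and its recurrence is a form of Paige's identity [12].

### 3.2. Delay in classical CG and under residual replacement

A single wrong step is known to destroy the finite termination of CG [5]. The next result quantifies its effect.

**Proposition 3.2.** *For every $A$ and the variants (i) and (ii),*
$$N_X(A)\ge\log2/g(\Lambda,K^{-C}\tau).$$
*This includes $N_{\rm CG}(A)$, with $\tau=\epsilon$.*

*Proof.* Start from a residual $\hat r$ whose components in an orthonormal eigenbasis all equal one. Let the only error be
$$r_1=(1+\tau)\hat r-\alpha_0A\hat r .$$
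This is allowed in both variants. Let $k$ be the first index with $\|r_k\|\le1/4$. It does not exceed the iteration count.

Put $u_0=\hat r/\|\hat r\|^2$ and $u_j=p_j/\gamma_j$ for $j\ge1$, so that $\sigma_j=(u_j,Au_j)$. Keeping $\sigma_0$, redefine $r_0=(1+\tau)\hat r$ and $\gamma_0=(1+\tau)\|\hat r\|^2$. Then for $0\le j<k$,
$$u_j=u_{j-1}+r_j/\gamma_j,\qquad r_{j+1}=r_j-Au_j/\sigma_j,\qquad (r_j,u_j)=1+\tau,$$
where the last identity follows by induction from the first two.

Fix $\lambda\in\Lambda$. Let $R_j,S_j$ be the components of $r_j,u_j$ along a basis eigenvector for $\lambda$, divided by $1+\tau$. Then $\Xi_j=(R_j,S_{j-1})$ satisfies conditions 1 and 4 of Lemma 3.1 with $\epsilon_*=0$. For $X_j=\sum_{l\le j}R_lr_l/\gamma_l$, induction gives
$$(\lambda-A)X_j=\lambda S_jr_j-R_jAu_j .$$
Define
$$R_j'=(r_j,X_j)-R_j,\qquad S_j'=(u_j,X_j)-(1+\tau)S_j .$$
For $j\ge1$ we have $R_j'=(r_j,X_{j-1})$, which also defines $R'_k$, and $S'_j=S'_{j-1}+R_j'/\gamma_j$. The identity for $X_j$ gives $(u_j,AX_j)=\lambda S_j'+\sigma_jR_j$, whence
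$$R'_{j+1}=(r_{j+1},X_j)=R'_j-\lambda S_j'/\sigma_j .$$
So $\Pi_j=(R'_j,S'_{j-1})$ is an exact solution of the scalar recurrence. As $R_0'=\tau$ and $S'_0=0$, we have $\Pi_1=(\tau,0)$ and $W_j=-\tau/\gamma_0$ for all $j$. The size conditions follow from (2.4) and $\gamma_j>1/16$ for $j<k$. Lemma 3.1 applies. ∎

### 3.3. Delay in pipelined CG with rounding to nearest

We can no longer choose the rounding errors, and the gap $h_j$ perturbs every iteration. We arrange that its contributions to $W_j$ all have the same sign.

**Proposition 3.3.** *Let $\mu$ be a power of two and $A=A_0\oplus A'$, with $A_0$ as in (2.2). Let $A'$ be any diagonal floating point matrix with spectrum $\Lambda'\subset[2\mu,1]$. Under (2.1) there is a floating point vector $r_0$ for which Algorithm 2, in round-to-nearest arithmetic, needs at least $\log2/g(\Lambda',K^{-C}\epsilon^{1-c})$ iterations.*

*Proof.* **Step 1: the first iteration creates a gap.** The vectors $e_\pm=(1,\pm1,0,\dots,0)$ are eigenvectors with eigenvalues $\lambda_+=\mu$ and $\lambda_-=(1-2^{-10})\mu=\min\Lambda$.

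Let $B$ be the power of two in $(1/(16\delta),1/(8\delta)]$. In this proof put $\tau=\epsilon B$, which differs from $\epsilon^{1-c}$ by a bounded factor. Take
$$r_0=(B+x,\ B-x,\ 1,\dots,1),\qquad x\in[1,2]\cap2\tau\mathbb Z .$$
The exact quotient $\alpha(x)=(r_0,r_0)/(Ar_0,r_0)$ satisfies $\mu\alpha(x)=1+\tilde O(B^{-2})$ and $\alpha'(x)=\tilde O(B^{-2})$. The computed value is $\alpha_0=\alpha(x)+\tilde O(\epsilon)$.

In each of the first two coordinates, the rounding errors in $w_0$, in $\alpha_0w_0$ and in the subtraction change $r_1$ by at most $4\tau$. Hence
$$(r_1,e_+)=\tilde O(B^{-1}+\tau),\qquad |(r_1,e_-)-\varphi(x)|\le10\tau,\qquad \varphi(x)=2x(1-\alpha(x)\lambda_-).$$
Since $\varphi'=2^{-9}+o(1)$, we can choose $x$ so that $\varphi(x)$ is within $\tau$ of $512\tau+1024\tau\mathbb Z$.

The first two coordinates of $r_1$ are differences of floating point numbers in $[B/2,2B]$, so they lie in $\tau\mathbb Z$. Likewise those of $w_1$ lie in $\mu\tau\mathbb Z$. For $h=h_1=Ar_1-w_1$ this gives
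$$(h,e_-)\equiv-2^{-10}\mu\,(r_1,e_-)\pmod{\mu\tau},\qquad\text{so}\qquad |(h,e_-)|\ge\mu\tau/4 . \tag{3.1}$$
Also $h=\tilde O(\tau)$. The coordinates $3,\dots,n$ of $h$ are $\tilde O(\epsilon)$, because they are computed from numbers of size $\tilde O(1)$.

Let $k$ be the first index with $\|r_k\|\le1/4$. As $\delta\|r_0\|\le1/4$, it does not exceed the iteration count. Since $r_1=\tilde O(1)$, Lemma 2.4 shows that $\gamma_j$, $\sigma_j$ and their reciprocals are $\tilde O(1)$ for $1\le j<k$, and that in this range
$$y_j=y_{j-1}+(Ar_j-h)/\gamma_j+\tilde O(\epsilon),\qquad r_{j+1}=r_j-y_j/\sigma_j, \tag{3.2}$$
$$(r_j,y_j)=\sigma_j\gamma_j+\tilde O(\epsilon),\qquad (r_j,y_{j-1})=-\sigma_{j-1}\gamma_j+\tilde O(\epsilon). \tag{3.3}$$

**Step 2: the gap acts with a fixed sign.** For $1\le l<j\le k$, the first component of $M_{j-1}(\zeta)\cdots M_l(\zeta)(1,0)$ equals $\prod_\theta(1-\zeta/\theta)$. Here $\theta$ runs over the eigenvalues of the Schur complement of $T_l$ in $T_j$. Indeed, this Schur complement is the tridiagonal matrix formed from the indices $l,\dots,j-1$ with $\sigma_{l-1}$ replaced by zero.

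The inverse of the Schur complement is a principal submatrix of $T_j^{-1}$. By Lemma 2.3, therefore, $\theta\ge\lambda_--K^C\tau$. So the product has modulus at most one at $\zeta=\lambda_\pm$, and at $\zeta=\lambda_-$ it is at least $-K^C\tau$.

The second component is a sum of such products divided by the $\gamma_i$. Moreover $M_l(\zeta)(0,1)=\gamma_l\big(M_l(\zeta)(1,0)-(1,0)\big)$. Hence all products $M_{j-1}(\lambda_\pm)\cdots M_l(\lambda_\pm)$ are $\tilde O(1)$. For $l=1$ and $\zeta=\lambda_-$, the solution started from $(1,0)$ has second component at least $1/\gamma_1-K^C\tau$.

By (3.2), the pairs $\big((r_j,e_\pm),(y_{j-1},e_\pm)/\lambda_\pm\big)$ satisfy the scalar recurrence at $\lambda_\pm$ with errors $\tilde O(\tau)$. At $j=1$ they equal $(0,0)$ and $(2^{-9}x,0)$, respectively, up to $\tilde O(B^{-1}+\tau)$. Consequently
$$(y_j,e_+)=\tilde O(B^{-1}+\tau),\qquad (y_j,e_-)\ge K^{-C}\qquad(1\le j<k).$$
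Together with (3.1) and the bounds on $h$, this shows that the numbers
$$D_j=(r_j-r_{j+1},h)=(y_j,h)/\sigma_j\qquad(1\le j<k)$$
all have the same sign and satisfy $\tau\lesssim|D_j|\lesssim\tau$.

**Step 3: the second solution.** Fix a diagonal entry $\lambda$ of $A'$. Let $R_j$ and $\lambda S_j$ be the corresponding coordinates of $r_j$ and $y_j$. Then $R_0=1$, $S_0=(1+\tilde O(\epsilon))/\gamma_0$, and
$$R_{j+1}=R_j-\lambda S_j/\sigma_j,\qquad S_j=S_{j-1}+R_j/\gamma_j+\tilde O(\epsilon).$$
Thus $\Xi_j=(R_j,S_{j-1})$ satisfies conditions 1 and 4 of Lemma 3.1, with $\epsilon_*=\epsilon=\tau/B$.

Write $\simeq$ for equality up to $\tilde O(\epsilon)$, and let $X_j=\sum_{l\le j}R_lr_l/\gamma_l=\tilde O(1)$. We have the exact identity $\lambda S_jr_j-R_jy_j=\lambda S_jr_{j+1}-R_{j+1}y_j$. Starting from $y_0\simeq Ar_0/\gamma_0$ and $S_0h\simeq0$, and using (3.2), induction gives
$$(\lambda-A)X_{j-1}\simeq\lambda S_{j-1}r_j-R_jy_{j-1}-S_{j-1}h\qquad(1\le j\le k). \tag{3.4}$$
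Define
$$R'_j=\lambda(r_j,X_{j-1})-(h,X_{j-1}-S_{j-1}r_j),\qquad S'_j=(y_j,X_j)-\sigma_jR_j .$$
Let $1\le j<k$. Taking the inner product of (3.4) with $r_j$ and using (3.3) gives
$$(Ar_j-h,X_{j-1})\simeq R_j'-\gamma_j\sigma_{j-1}R_{j-1}.$$
By (3.3) we also have $S_j'\simeq(y_j,X_{j-1})$. Hence (3.2) yields
$$S_j'\simeq S'_{j-1}+R_j'/\gamma_j .$$
Next, $(r_{j+1},X_j)=(r_j,X_{j-1})-S'_j/\sigma_j$ exactly, and
$$(h,X_j-S_jr_{j+1})-(h,X_{j-1}-S_{j-1}r_j)\simeq S_jD_j .$$
Therefore
$$R'_{j+1}\simeq R'_j-\lambda S'_j/\sigma_j-S_jD_j .$$
So $\Pi_j=(R'_j,S'_{j-1})$ satisfies condition 2, and $W_{j+1}\simeq W_j+S_j^2D_j$.

At the start, $S_0'=-o_0/\gamma_0$, $(r_1,X_0)=\alpha_0o_0$ and $(h,X_0-S_0r_1)=\tilde O(\tau/B)$. Thus $\Pi_1\simeq0$, and
$$W_j\simeq\sum_{1\le l<j}S_l^2D_l .$$
Since $\lambda\ge2\mu$, we have $|R_1|\simeq|1-\alpha_0\lambda|\ge1/2$, and hence $|S_1|\ge K^{-C}$. By Step 2 the sum has no cancellation. Condition 3 follows, and Lemma 3.1 completes the proof. ∎

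## 4. The square root law

It remains to compare the values $g(\Lambda,\eta)$ for different widths. Put
$$Y(\eta)=\log\big(L^2/g(\Lambda,\eta)\big).$$
If $\log(1/\eta)$ is of order $L$, then (2.7) gives $Y\to\infty$ and $Y=o(L)$.

**Theorem 4.1.** *Fix $0<t<t'$. For arbitrary finite nonempty sets $\Lambda\subset[1/\kappa,1]$ with $\log\kappa=o(L)$,*
$$Y(\epsilon^t)\le\big(\sqrt{t'/t}+o(1)\big)\,Y(\epsilon^{t'}).$$

No separation of the eigenvalues is needed. For the proof, divide $[tL,t'L]$ into steps of length $\Delta$, where $\Delta\to\infty$ so slowly that $\Delta\,Y(\epsilon^t)=o(L)$. Consider one step $[\ell,\ell+\Delta]$. Let
$$E=\Lambda(e^{-\ell}),\qquad E'=\Lambda(e^{-\ell-\Delta})\subset E,$$
and let $g\le g'$ and $Y\ge Y'$ be the corresponding values. All estimates below are uniform over the steps.

Let $U$ be the Green function for $E$ with pole at zero, and $V$ the Green function for $E'$ with pole at infinity. They vanish on $E$ and $E'$, respectively, and $U(\infty)=g$ by symmetry of the Green function. There are probability measures $\omega$ on $E$ and $\nu$ on $E'$ with
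$$U(z)=g+\int\log|1-x/z|\,d\omega(x),\qquad V(z)=g'+\int\log|1-z/y|\,d\nu(y). \tag{4.1}$$
Define
$$\Phi(\theta)=\int V(xe^{i\theta})\,d\omega(x).$$
By Fubini's theorem and $U|_{E'}=0$, we have $\Phi(0)=g'-g$.

We work on the cylinder with coordinates $(u,\theta)$, where $z=e^{u+i\theta}$. There $U$ and $V$ are continuous with locally square integrable gradients. Their Laplacians are $2\pi\omega$ and $2\pi\nu$.

### 4.1. The effect of shrinking the intervals

**Lemma 4.2.** $\ g'-g\le(1+o(1))\,(\Delta/\ell)\,\Phi(2/L)$.

*Proof.* Let $x\in E$, with $|\log(x/\lambda)|\le e^{-\ell}$ and $\lambda\in\Lambda$. Let $D$ be the disc of radius $L^{-2}$ about $(\log\lambda,0)$. The function $V$ is subharmonic in $D$ and vanishes on the central segment of half-length $e^{-\ell-\Delta}$.

The Green function of that segment in the $(u,\theta)$-plane, with pole at infinity, is at least $\ell-2\log L$ on $\partial D$. At $(\log x,0)$ it is at most $\Delta+1$. The maximum principle gives
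$$V(x)\le\frac{\Delta+1}{\ell-2\log L}\max_DV .$$
By (4.1), $V$ is even in $\theta$ and increasing on $[0,\pi]$. So $\max_DV$ is at most the maximum of $V$ over $|u-\log\lambda|\le L^{-2}$, $\theta=2/L$. By Harnack's inequality this is at most $(1+O(1/L))V(xe^{2i/L})$. Integrate with respect to $\omega$. ∎

### 4.2. A bound on the mutual energy

Let $\psi=\nabla U\cdot\nabla V$, and let $\psi_\pm$ be its positive and negative parts. The complex gradients $(\partial_u-i\partial_\theta)$ of $U$ and $V$ are
$$\int\frac{x}{z-x}\,d\omega(x),\qquad \int\frac{z}{z-y}\,d\nu(y). \tag{4.2}$$
Green's formula gives $\iint\psi=2\pi g$, the only nonzero term coming from $u=+\infty$. Put $\mathcal E=\iint\psi_-$.

The weight $\frac14|\nabla\log(V/U)|^2$ behind the next proof is familiar from optimal Hardy inequalities [6].

**Lemma 4.3.** $\ \mathcal E\le(\pi+o(1))\,g'Y'$.

*Proof.* By (4.2), the region $|u|>L$ contributes $O(\kappa e^{-L})=o(g')$. On $|u|\le L$, comparison with a single interval gives $U,V=O(L)$. Put
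$$\hat U=U+g'/L,\qquad \hat V=V+g'/L,\qquad \phi=\log(\hat V/\hat U),\qquad J=\hat U\nabla V-\hat V\nabla U .$$
Then $|\phi|\le Y'+O(1)$ on this region. Since $|J|^2=|\hat U\nabla V+\hat V\nabla U|^2-4\hat U\hat V\psi$,
$$4\psi_-\le\frac{|J|^2}{\hat U\hat V}=J\cdot\nabla\phi=\nabla V\cdot\nabla(\hat U\phi)-\nabla U\cdot\nabla(\hat V\phi).$$
By Green's formula, the integral of the right-hand side over $|u|\le L$ is at most
$$\max|\phi|\,\Big(\int_{u=\pm L}|J_u|\,d\theta+2\pi\int\hat U\,d\nu+2\pi\int\hat V\,d\omega\Big).$$
By (4.1) and (4.2), the component $J_u$ equals $g'+o(g')$ at $u=-L$ and $g+o(g')$ at $u=L$. Also $\int\hat U\,d\nu=g'/L$ and $\int\hat V\,d\omega=g'-g+g'/L$. The bracket is therefore $(4\pi+o(1))g'$. ∎

**Lemma 4.4.** $\ \Phi(2/L)\le(\frac12+o(1))\,g'Y'$.

*Proof.* Let $I(\theta)=\int_{\mathbb R}\psi(u,\theta)\,du$ for $0<\theta<\pi$. Write $\varrho=y/x$. By (4.2) and partial fractions,
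$$I(\theta)=\iint\operatorname{Re}\int_0^\infty\frac{xe^{i\theta}\,dr}{(r-ye^{-i\theta})(r-xe^{i\theta})}\,d\omega\,d\nu=\iint\operatorname{Re}\frac{\log\varrho+2i(\pi-\theta)}{1-\varrho e^{-2i\theta}}\,d\omega\,d\nu .$$
Conjugating the integrand of $I(\pi-\theta)$ and subtracting, we find
$$I(\theta)-I(\pi-\theta)=2\pi\iint\frac{\varrho\sin2\theta}{|1-\varrho e^{2i\theta}|^2}\,d\omega\,d\nu=2\pi\Phi'(2\theta).$$
Hence
$$\pi\big(\Phi(2/L)-\Phi(0)\big)=\int_0^{1/L}I(\theta)\,d\theta-\int_0^{1/L}I(\pi-\theta)\,d\theta . \tag{4.3}$$
Since $\psi$ is even in $\theta$, the first integral is at most $\frac12\iint\psi_+=\pi g+\mathcal E/2$.

For $z=re^{i\theta}$ with $|\theta-\pi|\le\pi/6$, the number $-zx/\big((z-y)(\bar z-x)\big)$ has argument at most $\pi/3$ in modulus. Its modulus is comparable to $rx/((r+y)(r+x))$. So in this sector $-\psi(u,\theta)$ is positive and within constant factors of $-\psi(u,\pi)$. The second integral in (4.3) is therefore $O(\mathcal E/L)$.

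We obtain $\Phi(2/L)\le g'+(1+o(1))\mathcal E/(2\pi)$. Now use Lemma 4.3 and $Y'\to\infty$. ∎

### 4.3. Proofs of Theorems 4.1 and 2.1

*Proof of Theorem 4.1.* Lemmas 4.2 and 4.4 give
$$1-\frac g{g'}\le(1+o(1))\frac{\Delta Y'}{2\ell}=o(1).$$
Since $Y-Y'=\log(g'/g)$, it follows that
$$\log\frac Y{Y'}\le(1+o(1))\frac\Delta{2\ell}.$$
The sum of the right-hand sides over all steps tends to $\frac12\log(t'/t)$. ∎

*Proof of Theorem 2.1.* Fix $0<\vartheta<t$. For small $\epsilon$ we have $K^{C_1}\tau\le\epsilon^{t-\vartheta}$ and $K^{-C}\epsilon\ge\epsilon^{1+\vartheta}$. Propositions 2.6 and 3.2 then give
$$\log N_X(A)\le Y(\epsilon^{t-\vartheta}),\qquad Y(\epsilon^{1+\vartheta})\le\log\big(2L^2N_{\rm CG}(A)\big).$$
Apply Theorem 4.1 and let $\vartheta\to0$. ∎

## 5. A model problem with geometric spectrum

Spectra that accumulate geometrically at their lower end are classical hard cases for finite precision CG [16, 11]. They also give equality in the square root law.

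**Lemma 5.1.** *In the setting of Theorem 2.2 let $\Lambda'=\{2\mu,4\mu,\dots,1\}$, and let $\ell$ be of order $L$. Then*
$$\log\frac1{g(\Lambda',e^{-\ell})}=(1+o(1))\,n\sqrt{\frac{\log2}{\ell}} .$$

*Proof.* Let $I_1,\dots,I_{n-2}$ be the intervals of $E=\Lambda'(e^{-\ell})$ from left to right, and let $\nu_j$ be the equilibrium measure of $I_j$. For $a$ of order $\ell^{-1/2}$ put
$$\Psi(x)=\sum_je^{aj}\int\log|1-x/y|\,d\nu_j(y),\qquad M=\sum_je^{aj}=e^{an+O(\log L)} .$$
Let $g$ and $\omega$ belong to $E$ as in (4.1). Since $U=0$ on $E$, we have $\int\Psi\,d\omega=-Mg$.

For $x\in I_i$, the $j$th integral equals $-\ell+O(1)$ if $j=i$. Otherwise it equals $(i-j)_+\log2+O(2^{-|i-j|}+e^{-\ell})$. Since $Me^{-\ell}=o(1)$,
$$\Psi(x)=e^{ai}\Big(\log2\sum_{d=1}^{i-1}de^{-ad}-\ell+O(1)\Big).$$
Here $\sum_{d\ge1}de^{-ad}=a^{-2}+O(1)$ and $e^{ai}\sum_{d\ge i}de^{-ad}=O(L^2)$.

Let $C$ be a large constant. If $a^{-2}\log2=\ell-C$, then $\Psi\le-1$ on $E$, so $g\ge1/M$. If $a^{-2}\log2=\ell+C$, then $\Psi\ge-O(L^2)$ on $E$, so $g\le O(L^2)/M$. The claim follows because $\log L=o(n/\sqrt L)$. ∎

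*Proof of Theorem 2.2.* Condition (2.1) holds because $n=o(m)$. We treat classical CG as variant (i) with $t=1$. Since $L=m\log2$, Lemma 5.1 gives
$$\log\frac1{g(\Lambda',K^{\pm C}\tau)}=(1+o(1))\frac n{\sqrt{tm}} .$$
The lower bounds now follow from Propositions 3.2 and 3.3. In the latter we take the right-hand side $r_0$ and a zero initial guess.

For the upper bounds let $\eta=K^{C_1}\tau$. Lemma 2.5 provides a polynomial $q$ of degree $O(L/g(\Lambda',\eta))$ with $q(0)=1$ and $|q|\le\epsilon^2$ on $\Lambda'(\eta)$. Its zeros lie in $\Lambda'(\eta)$, so $|q|\le1$ on the two intervals around the eigenvalues $\lambda_\pm$ of $A_0$. The polynomial
$$q(x)\big((1-x/\lambda_+)(1-x/\lambda_-)\big)^{\lceil2/t\rceil}$$
is therefore $\tilde O(\epsilon^2)$ on all of $\Lambda(\eta)$. Proposition 2.6 completes the proof. ∎

## 6. Conclusions

In the regime (2.1), the delays caused by pipelining, by residual replacement in classical CG and by lower precision follow one law. If a fraction $t$ of the digits remains effective, the worst-case iteration count is raised at most to the power $1/\sqrt t+o(1)$, up to logarithmic factors. For pipelined CG at tolerance $\epsilon^c$ this fraction is $1-c$, and the resulting exponent occurs in round-to-nearest arithmetic. On the systems of Theorem 2.2, no constant speedup per iteration can compensate for the delay. Recomputing the vector $w$ each time the residual halves restores the exponent one.

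The results are asymptotic and make no numerical prediction for a fixed format such as double precision. Theorem 2.1 compares with the worst admissible run of classical CG on the same matrix, which may be slower than a particular run. The lower bounds for variants (i) and (ii) use a chosen admissible error, whereas the one for pipelined CG uses actual rounding. Preconditioning, and the combination of pipelining with the automated replacement criterion of [4], are not analyzed here.
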